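\documentclass[9pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\bp}{{\bm p}}
\newcommand{\bq}{{\bm q}}
\newcommand{\be}{{\bm e}}
\newcommand{\bh}{{\bm h}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bbf}{{\bm f}}
\newcommand{\bA}{{\bm A}}
\newcommand{\bC}{{\bm C}}
\newcommand{\bD}{{\bm D}}
\newcommand{\bH}{{\bm H}}
\newcommand{\bI}{{\bm I}}
\newcommand{\bQ}{{\bm Q}}
\newcommand{\bPi}{{\bm\Pi}}
\newcommand{\cS}{{\mathcal S}_{n-1}}
\newcommand{\cSo}{{\mathcal S}_{n-1}^{o}}
\newcommand{\one}{{\mathds 1}}
\newcommand{\dd}{{\rm d}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{\huge A One-Estimate Proof of $\ell_1$-Stability\\ for Stochastic Models in Opinion Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
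We consider the continuously differentiable stochastic maps of the probability simplex studied by Askarzadeh, Fu, Halder, Chen and Georgiou. Their main theorem states that, when the Jacobian is entrywise positive in the interior, the map is a strict $\ell_1$-contraction on compact subsets of the interior, and an interior fixed point, if there is one, is unique and globally attracting. We give a short proof in which both claims are instances of one inequality. The inequality comes from averaging the Jacobian along a segment and subtracting a constant from the entries of the average. For maps of this class whose Jacobian is nonnegative throughout the simplex, the same idea shows that a fixed point is globally exponentially stable exactly when some power of the Jacobian at that point has a positive column. We illustrate the results on exponential and linear opinion models.
\end{abstract}

\noindent{\bf Keywords:} nonlinear Markov chains, $\ell_1$-contractivity, Doeblin minorization, opinion dynamics.

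\section{Introduction}

Many models of opinion formation combine repeated averaging \cite{degroot} with a feedback by which past outcomes alter the weight of each participant \cite{jia}. When the state is a probability vector, such feedback gives a nonlinear Markov chain \cite{kolokoltsov}, whose transition matrix varies with the current distribution. Askarzadeh, Fu, Halder, Chen and Georgiou \cite{source} built a stability theory for these chains on the $\ell_1$-metric. The aim of this note is to simplify the proof of their main result.

Specifically, let $n\ge2$, write
\[
\cS:=\{\bp\in\mathbb R^n\mid p_i\ge0,\ \textstyle\sum_i p_i=1\},
\]
and let $\cSo$ be its interior, where all $p_i>0$. The dynamics are $\bp(t+1)=\bbf(\bp(t))$, with
\begin{subequations}\label{eq:class}
\begin{align}
\bbf(\bp)&=\bPi(\bp)^T\bp,\\
\bPi(\bp)&=\bD(\bp)\bC_0+(\bI-\bD(\bp))\bC_1.
\end{align}
\end{subequations}
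Here $\bC_0,\bC_1$ are row-stochastic, and $\bD(\bp)$ is diagonal and continuously differentiable, with entries in $[0,1]$ on $\cS$. Thus $\bbf$ maps $\cS$ into itself. Assuming that the Jacobian of $\bbf$ is positive in $\cSo$, \cite[Theorem~1]{source} asserts (a) strict contractivity on compact subsets of $\cSo$, and (b) uniqueness and global attractiveness of an interior fixed point, provided one exists.

The obstacle is that the Jacobian may degenerate at the boundary, so that $\bbf$ need not be a strict contraction of the whole simplex. For this reason the proof in \cite{source} has two stages. For (a), the difference of two distributions is split into its positive and negative parts, the overlap of their images under the Jacobian is estimated, and lengths of curves are compared. For (b), a ball is placed around the fixed point, a segment is cut where it leaves the ball, and the two pieces are estimated separately. Later contraction theory offers a route of the same shape: bound the Markov--Dobrushin coefficient of the Jacobian on convex compact sets \cite{depasquale}, prove nonexpansiveness everywhere, and then pass from local to global stability, as is done for weakly contracting flows in \cite{cisneros,jafarpour}.

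Our observation is that the second stage is unnecessary. The \emph{average} of the Jacobian along a segment is positive as soon as \emph{one} endpoint is interior. A single estimate therefore covers all pairs with one point in a compact subset of $\cSo$ and the other anywhere in $\cS$, and both (a) and (b) are special cases of it. The proof needs no decomposition of vectors or paths, no ergodicity coefficient, and no local-to-global argument. Its tools are classical, and they are credited in Remark~\ref{rem:credit}.

The note is organized as follows. Section~\ref{sec:main} contains the proof (Theorem~\ref{thm:main}), followed by a stability criterion for nonnegative Jacobians (Proposition~\ref{prop:iff}). Section~\ref{sec:models} treats the opinion models of \cite{source} and works out an example. Section~\ref{sec:end} concludes.

\section{$\ell_1$-contractivity}\label{sec:main}

As in \cite{source}, we represent the Jacobian of $\bbf$ by the matrix $\bQ$ with entries
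\[
Q_{ij}(\bp):=\frac{\partial f_j}{\partial p_i}(\bp).
\]
The partial derivatives are taken in $\mathbb R^n$, with $\bD$ continuously differentiable on a neighborhood of $\cS$ (see also Remark~\ref{rem:reg}). Positivity and nonnegativity of matrices are meant entrywise.

Let $\one$ be the vector of ones. Whatever the value of $\bD$, we have $\bPi\one=\one$. Hence $\sum_jf_j(\bp)=\sum_ip_i$ on the whole neighborhood, and differentiation gives
\begin{equation}\label{eq:rows}
\textstyle\sum_jQ_{ij}(\bp)=1\quad\mbox{for all }i.
\end{equation}

Parts (a) and (b) below are the two assertions of \cite[Theorem~1]{source}, including the exponential convergence obtained in the proof given there.

\begin{thm}\label{thm:main}
Let $\bbf$ be as in \eqref{eq:class}, with $\bQ$ positive in $\cSo$. For each nonempty compact $K\subset\cSo$ there is an $\epsilon\in(0,1]$ such that
\begin{equation}\label{eq:main}
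\|\bbf(\bq)-\bbf(\bp)\|_1\le(1-\epsilon)\|\bq-\bp\|_1
\end{equation}
for all $\bp\in K$ and all $\bq\in\cS$. In particular:
\begin{itemize}
\item[(a)] $\bbf$ is a strict $\ell_1$-contraction on every compact subset of $\cSo$.
\item[(b)] If $\bp^\star\in\cSo$ is a fixed point, then every trajectory in $\cS$ converges to $\bp^\star$ exponentially, and $\bbf$ has no other fixed point in $\cS$.
\end{itemize}
\end{thm}

\begin{proof}
For $\bp\in K$ and $\bq\in\cS$, set
\[
\bA(\bp,\bq):=\int_0^1\bQ\big((1-\lambda)\bp+\lambda\bq\big)\,\dd\lambda .
\]
This matrix is continuous in $(\bp,\bq)$ and, by \eqref{eq:rows}, its rows sum to one. It is positive, because $(1-\lambda)\bp+\lambda\bq\in\cSo$ for $\lambda<1$. Its smallest entry over the compact set $K\times\cS$ is therefore $\epsilon/n$ for some $\epsilon\in(0,1]$. By the fundamental theorem of calculus, and since $\sum_i(q_i-p_i)=0$,
\begin{align*}
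f_j(\bq)-f_j(\bp)&=\sum_iA_{ij}\,(q_i-p_i)\\
&=\sum_i\Big(A_{ij}-\frac\epsilon n\Big)(q_i-p_i).
\end{align*}
The coefficients $A_{ij}-\epsilon/n$ are nonnegative, and their sum over $j$ is $1-\epsilon$. Taking absolute values and summing over $j$ gives \eqref{eq:main}.

For (a), restrict $\bq$ to $K$. For (b), take $K=\{\bp^\star\}$ and iterate:
\[
\|\bbf^t(\bq)-\bp^\star\|_1\le(1-\epsilon)^t\|\bq-\bp^\star\|_1,\qquad \bq\in\cS,\ t\ge1.
\]
If $\bq$ is itself fixed, this forces $\bq=\bp^\star$.
\end{proof}

\begin{remark}\label{rem:credit}
Theorem~\ref{thm:main}(a)--(b), the identity \eqref{eq:rows}, and the use of straight segments are due to \cite{source}. Removing a common part from the rows of a stochastic matrix is the classical minorization argument of Markov and Doeblin; see \cite{doeblin,seneta}. Averaged Jacobians are also standard. Alseidi, Margaliot and Garloff \cite{alseidi} assume total positivity of such an average to prove convergence of discrete-time systems, and Davydov, Jafarpour and Bullo \cite{davydov} consider the average about an equilibrium in continuous time. That monotonicity and conservation of mass imply $\ell_1$-nonexpansiveness goes back to Crandall and Tartar \cite{crandall}; see \cite{como} for flow networks. Ergodicity criteria that constrain $\bPi$ instead of $\bQ$ are given in \cite{butkovsky,hsu}. What we add is the arrangement of the proof: minorizing the average over $K\times\cS$ settles (a) and (b) together.
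\end{remark}

\begin{remark}\label{rem:reg}
Differentiability at the boundary is not needed in Theorem~\ref{thm:main}. It suffices that $\bD$ be continuous on $\cS$ and continuously differentiable on a neighborhood of $\cSo$. Indeed, by \eqref{eq:rows} the entries of $\bQ$ lie in $(0,1)$ on $\cSo$, so $\bA$ is well defined and continuous on $K\times\cS$ by bounded convergence. The formula for $f_j(\bq)-f_j(\bp)$ follows by integrating over $[0,s]$ and letting $s\uparrow1$.
\end{remark}

The proof needs only a positive \emph{average}, and one column of it is enough. This leads to the following criterion. In \cite[Proposition~4]{source}, a positive power of the Jacobian at an interior fixed point yields local attractiveness. When $\bQ$ is nonnegative on the simplex, less is required and the conclusion is global, in line with the local-to-global principle of \cite[Lemma~8.1]{cisneros}.

\begin{prop}\label{prop:iff}
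Let $\bbf$ be as in \eqref{eq:class}, with $\bQ$ nonnegative on $\cS$, and let $\bp^\star\in\cS$ be a fixed point. The following are equivalent:
\begin{itemize}
\item[i)] For some $m\ge1$, the matrix $\bQ(\bp^\star)^m$ has a positive column.
\item[ii)] There are $M\ge1$ and $\rho\in(0,1)$ such that, for all $\bq\in\cS$ and $t\ge0$,
\[
\|\bbf^t(\bq)-\bp^\star\|_1\le M\rho^t\|\bq-\bp^\star\|_1 .
\]
\end{itemize}
\end{prop}

\begin{proof}
By the chain rule, the Jacobian of $\bbf^m$ is
\[
\bQ_m(\bp)=\bQ(\bp)\,\bQ(\bbf(\bp))\cdots\bQ(\bbf^{m-1}(\bp)).
\]
It is continuous and row-stochastic on $\cS$, and $\bQ_m(\bp^\star)=\bQ(\bp^\star)^m$. Its average $\bA_m(\bq)$ along the segment from $\bp^\star$ to $\bq$ is continuous in $\bq$, is row-stochastic, and satisfies
\begin{equation}\label{eq:secant}
\bbf^m(\bq)-\bp^\star=\bA_m(\bq)^T(\bq-\bp^\star).
\end{equation}
In particular, no iterate of $\bbf$ increases the distance to $\bp^\star$.

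Assume i), with column $k$ positive. Column $k$ of $\bA_m(\bq)$ is then positive for every $\bq$, since the integrand is continuous, nonnegative, and positive at the endpoint $\bp^\star$. By compactness, its entries have a lower bound $\epsilon\in(0,1)$ independent of $\bq$. Subtracting $\epsilon$ from each entry of this column preserves \eqref{eq:secant} and leaves a nonnegative matrix with row sums $1-\epsilon$. Thus $\bbf^m$ multiplies the distance to $\bp^\star$ by at most $1-\epsilon$, and
\[
\|\bbf^t(\bq)-\bp^\star\|_1\le(1-\epsilon)^{\lfloor t/m\rfloor}\|\bq-\bp^\star\|_1 .
\]
This gives ii) with $\rho=(1-\epsilon)^{1/m}$ and $M=(1-\epsilon)^{-1}$.

Conversely, assume ii) and choose $m\ge1$ with $2M\rho^m<1/n$. Apply ii) with $t=m$ and $\bq=\bp^\star+\lambda(\be_i-\bp^\star)$, where $\be_i$ is the $i$th vertex of $\cS$. Dividing by $\lambda$ and letting $\lambda\downarrow0$ gives
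\[
\|\bQ_m(\bp^\star)^T\be_i-\bv\|_1\le2M\rho^m<1/n,
\]
where $\bv:=\bQ_m(\bp^\star)^T\bp^\star$ is a probability vector. Some entry $v_k$ is at least $1/n$, so the $(i,k)$ entry of $\bQ(\bp^\star)^m$ is positive for every $i$.
\end{proof}

\section{Exponential and linear influence models}\label{sec:models}

The opinion models in \cite[Sections~III and IV]{source} have $\bC_0=\bI$, an irreducible row-stochastic matrix $\bC_1=\bC$, and $\bD(\bp)=\diag(r(p_i))$ for a continuously differentiable reinforcement function $r:[0,1]\to[0,1]$. Put $h(x):=x(1-r(x))$ and $\bh(\bp):=(h(p_i))_{i=1}^n$. Then
\begin{align*}
\bbf(\bp)&=\bp+(\bC^T-\bI)\bh(\bp),\\
\bQ(\bp)&=\bI-\bH+\bH\bC,\qquad \bH:=\diag(h'(p_i)).
\end{align*}

\begin{prop}\label{prop:models}
With $\bC$ and $r$ as above, suppose that $0<h'(x)<1$ for $x\in(0,1)$. Then $\bbf$ has a unique fixed point. It lies in $\cSo$ and attracts every trajectory in $\cS$ exponentially.
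\end{prop}

\begin{proof}
By continuity $0\le h'\le1$ on $[0,1]$, so $\bQ$ is nonnegative on $\cS$. Brouwer's theorem provides a fixed point $\bp^\star$, and it satisfies $\bC^T\bh(\bp^\star)=\bh(\bp^\star)$. Since $h(0)=0$ and $h>0$ on $(0,1]$, the vector $\bh(\bp^\star)$ is nonnegative and nonzero. As $\bC$ is irreducible, this vector is positive, whence $0<p_i^\star<1$ for all $i$. Consequently $\bQ(\bp^\star)$ is positive on the diagonal and wherever $\bC$ is positive. Any state can be reached from any other in at most $n-1$ steps of $\bC$, so $\bQ(\bp^\star)^{n-1}$ is positive. Proposition~\ref{prop:iff} now gives exponential convergence, and hence uniqueness.
\end{proof}

\subsection{Case $r(x)=1-e^{-\gamma x}$ or $e^{-\gamma x}$, for $0<\gamma\le1$}

Here $h'(x)$ equals $(1-\gamma x)e^{-\gamma x}$ or one minus this quantity, respectively. Both lie in $(0,1)$ for $x\in(0,1)$, so Proposition~\ref{prop:models} applies.

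\subsection{Case $r(x)=\gamma x$ or $1-\gamma x$, for $0<\gamma\le\frac12$}

Here $h'(x)$ equals $1-2\gamma x$ or $2\gamma x$, and Proposition~\ref{prop:models} applies again. The two cases together recover the convergence results of \cite{source} for these parameter ranges.

\subsubsection*{Example}
The following shows what averaging gains. Take $n=3$, $r(x)=1-x/2$, and $C_{ij}=1/3$ for all $i,j$. Then
\[
f_j(\bp)=p_j-\tfrac12p_j^2+\tfrac16\|\bp\|_2^2,\qquad
Q_{ij}(\bp)=(1-p_i)\delta_{ij}+\tfrac13p_i,
\]
so $\bQ$ is positive in the interior. For $\bp=(s,0,1-s)^T$ and $\bq=(0,s,1-s)^T$ with $0<s\le1$,
\[
\bbf(\bq)-\bbf(\bp)=(1-s/2)(\bq-\bp).
\]
Letting $s\downarrow0$, we see that \eqref{eq:main} cannot hold with one $\epsilon>0$ for all pairs in the simplex, nor, by continuity, for all pairs in its interior. Thus no bound on the worst-case gain of $\bQ$ over the simplex can by itself yield (b).

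On the other hand, let $\bp^\star=\frac13\one$ be the fixed point. Since $\bQ$ is affine, $\bA(\bp^\star,\bq)$ is the value of $\bQ$ at the midpoint of $\bp^\star$ and $\bq$, whose coordinates are at least $1/6$. All entries of $\bA(\bp^\star,\bq)$ are therefore at least $1/18$, and the proof of Theorem~\ref{thm:main} gives
\[
\|\bbf(\bq)-\bp^\star\|_1\le\tfrac56\|\bq-\bp^\star\|_1
\]
on the entire simplex.

\section{Concluding remarks}\label{sec:end}

Both parts of the main theorem of \cite{source} follow from the inequality \eqref{eq:main}, whose proof uses only compactness, the fundamental theorem of calculus and the triangle inequality. The structure \eqref{eq:class} enters only through \eqref{eq:rows}. Hence Theorem~\ref{thm:main} and Proposition~\ref{prop:iff} hold, under the same sign hypotheses, for every continuously differentiable self-map of the simplex whose Jacobian satisfies \eqref{eq:rows}. We have not addressed Jacobians with negative entries. These arise in the exponential models with $\gamma>1$, where \cite{source} exhibits multiple equilibria and periodic orbits.

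\begin{thebibliography}{99}

\bibitem{degroot}
M.~H. DeGroot, ``Reaching a consensus,'' \emph{J. Amer. Statist. Assoc.}, vol.~69, pp.~118--121, 1974.

\bibitem{jia}
P.~Jia, A.~MirTabatabaei, N.~E. Friedkin, and F.~Bullo, ``Opinion dynamics and the evolution of social power in influence networks,'' \emph{SIAM Review}, vol.~57, pp.~367--397, 2015.

\bibitem{kolokoltsov}
V.~N. Kolokoltsov, \emph{Nonlinear Markov Processes and Kinetic Equations}. Cambridge University Press, 2010.

\bibitem{source}
Z.~Askarzadeh, R.~Fu, A.~Halder, Y.~Chen, and T.~T. Georgiou, ``Stability theory of stochastic models in opinion dynamics,'' \emph{IEEE Trans. Automat. Control}, vol.~65, pp.~522--533, 2020. Numbering follows arXiv:1706.03158.

\bibitem{depasquale}
G.~De~Pasquale, K.~D. Smith, F.~Bullo, and M.~E. Valcher, ``Dual seminorms, ergodic coefficients and semicontraction theory,'' arXiv:2201.03103.

\bibitem{cisneros}
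P.~Cisneros-Velarde, S.~Jafarpour, and F.~Bullo, ``Distributed and time-varying primal-dual dynamics via contraction analysis,'' arXiv:2003.12665.

\bibitem{jafarpour}
S.~Jafarpour, P.~Cisneros-Velarde, and F.~Bullo, ``Weak and semi-contraction for network systems and diffusively-coupled oscillators,'' arXiv:2005.09774.

\bibitem{doeblin}
W.~Doeblin, ``Le cas discontinu des probabilit\'es en cha\^{\i}ne,'' \emph{Publ. Fac. Sci. Univ. Masaryk}, no.~236, 1937.

\bibitem{seneta}
E.~Seneta, \emph{Non-negative Matrices and Markov Chains}, 2nd~ed. Springer, 1981.

\bibitem{alseidi}
R.~Alseidi, M.~Margaliot, and J.~Garloff, ``On the spectral properties of nonsingular matrices that are strictly sign-regular for some order with applications to totally positive discrete-time systems,'' arXiv:1810.11358.

\bibitem{davydov}
A.~Davydov, S.~Jafarpour, and F.~Bullo, ``Non-Euclidean contraction theory for robust nonlinear stability,'' arXiv:2103.12263.

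\bibitem{crandall}
M.~G. Crandall and L.~Tartar, ``Some relations between nonexpansive and order preserving mappings,'' \emph{Proc. Amer. Math. Soc.}, vol.~78, pp.~385--390, 1980.

\bibitem{como}
G.~Como, E.~Lovisari, and K.~Savla, ``Throughput optimality and overload behavior of dynamical flow networks under monotone distributed routing,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~2, pp.~57--67, 2015.

\bibitem{butkovsky}
O.~A. Butkovsky, ``On ergodic properties of nonlinear Markov chains and stochastic McKean--Vlasov equations,'' \emph{Theory Probab. Appl.}, vol.~58, pp.~661--674, 2014.

\bibitem{hsu}
S.-P. Hsu, ``Cross-Sarymsakov conditions for ergodicity of nonlinear Markov chains,'' arXiv:2612.09423.

\end{thebibliography}

\end{document}
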